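# Don't Flip That Coin: At High Confidence, Katyusha is Better With the Outer Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovalev, Horváth and Richtárik replaced the outer loop of `Katyusha` by a coin flip and proved that the resulting method, `L-Katyusha`, keeps the optimal rate in expectation. We show that this replacement has a polynomial price when accuracy $\varepsilon$ is required with probability $1-\delta$. For $n$ functions, condition number $\kappa\ge n$ and $\delta\le\varepsilon\le1/\kappa$, Markov's inequality turns their theorem into the complexity $O(\sqrt{n\kappa}\log\frac1\delta)$. We prove that no choice of momentum weights, coin probability or reduced stepsize improves this bound, up to the point where it reaches the in-expectation complexity of `SVRG` or the complexity of accelerated gradient descent. With the outer loop restored, the same iteration achieves $O\big(\sqrt{n\kappa\log\frac1\varepsilon\log\frac1\delta}\big)$. The gap can be of order $n^{1/4}$. The coin creates heavy tails even with exact gradients: on a one-dimensional quadratic, the moments of the method's Lyapunov function switch from decay to exponential growth at an order that tends to three.

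## 1 Introduction

We consider the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)$$
under the two standard assumptions.

**Assumption 1.1 (smoothness).** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 1.2 (strong convexity).** The function $f$ is $\mu$-strongly convex.

Write $\kappa=L/\mu$ and $F(x)=f(x)-f(x^*)$, where $x^*$ is the minimizer. Throughout, $4\le n\le\kappa$. This is the regime in which acceleration matters.

**Loopless methods.** `SVRG` [3] and its accelerated version `Katyusha` [2] compute a full gradient at a reference point, which an outer loop refreshes periodically. Hofmann et al. [4] and, independently, Kovalev, Horváth and Richtárik [1] let a coin decide when to refresh it. The latter paper introduced `L-Katyusha` and proved the complexity $O(\sqrt{n\kappa}\log\frac1\varepsilon)$ in expectation; see [5] for extensions. This rate is optimal [6, 7], so the worst-case expected error cannot distinguish the coin from the loop.

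**Guarantees for a single run.** Call a random point $\hat x$ an *$(\varepsilon,\delta)$-solution* if
$$\mathbb P\big(F(\hat x)>\varepsilon F(x^0)\big)\le\delta .$$
For $\delta\le\varepsilon\le1/\kappa$, Theorem 4.6 of [1] and Markov's inequality give such a point at cost
$$O\big(\sqrt{n\kappa}\,\log\tfrac1\delta\big).\tag{1}$$
Markov's inequality is often wasteful. We ask whether a sharper analysis or better parameters can improve (1).

**Earlier work.** The lower bounds of [6, 7] concern the expected error and do not grow as $\delta\to0$. The closest separation we know of is due to Hannah et al. [8]. They show that `SVRG` beats methods such as `SAGA` by a factor $\log(n/\kappa)$ in the opposite regime $n\gg\kappa$.

Generic confidence boosting [9] multiplies the cost by at least $\log\frac1\delta$, so it does not improve (1). High-probability upper bounds are known for `SAG` and `SAGA` [10] and, through Markov's inequality, for acceleration with a Poisson clock [11].

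It is classical that random matrix products have heavy tails [12], and this has been used to study sampling noise in `SGD` [13]. Altschuler and Parrilo [14] observe that rare trajectories can dominate the expected error under random stepsizes. We know of no earlier result showing that the coin of a loopless accelerated method worsens its complexity.

## 2 Contributions

**Markov's inequality is tight for every tuning.** Allow any weights $\theta_1,\theta_2$ and any coin probability $p$ covered by the analysis of [1], and any overestimate of $L$. Theorem 3.4 shows that, on two-dimensional quadratics, `L-Katyusha` needs
$$\Omega\Big(\min\Big\{\sqrt{n\kappa}\log\tfrac1\delta,\ \ \kappa\log\tfrac1\varepsilon,\ \ n\sqrt\kappa\log\tfrac1\varepsilon\Big\}\Big)$$
gradient evaluations.

**The outer loop does better.** With the loop restored and the stepsize reduced, the dependence on $\log\frac1\delta$ becomes a square root. This holds for all problems satisfying Assumptions 1.1 and 1.2 (Theorem 4.4). For $\varepsilon\le1/\kappa$ and $\delta=\varepsilon^q$ with $1\le q\le\min\{\sqrt n,\sqrt{\kappa/n}\}$, we obtain the following comparison.

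| Method | Worst-case cost of an $(\varepsilon,\varepsilon^q)$-solution |
|---|---|
| `L-Katyusha`, best tuning | $\Theta\big(q\,\sqrt{n\kappa}\log\frac1\varepsilon\big)$ |
| `Katyusha` with the outer loop | $O\big(\sqrt q\,\sqrt{n\kappa}\log\frac1\varepsilon\big)$ |

**The coin alone creates heavy tails.** If all $f_i$ are equal, the method with the loop is deterministic. On one such problem we compute the growth rates of the moments of `L-Katyusha` (Theorem 3.5). The $q$-th moment of its Lyapunov function has a rate asymptotically proportional to $q(q-3)$.

**Techniques.** The lower bound combines two classical ideas, parametric resonance and change of measure. The moment computation uses the averaging technique for randomly perturbed oscillators [15]. The upper bound adds a running maximum to the one-step inequalities of [1], in the spirit of the pathwise Doob inequalities of [16].

**Notation.** Constants hidden in $O(\cdot)$ are absolute and logarithms are natural. A superscript $+$ denotes the next iterate. We write $\mathbb E_k$ for expectation given the past at iteration $k$.

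## 3 Loopless Katyusha (`L-Katyusha`)

**The algorithm.** A *tuning* consists of $\theta_1,\theta_2>0$ with $\theta_1+\theta_2\le1$, a probability $p\in(0,1]$, and a smoothness estimate $\hat L=\lambda L$ with $\lambda\ge1$. Put
$$\sigma=\frac\mu{\hat L},\qquad \eta=\frac{\theta_2}{(1+\theta_2)\theta_1},\qquad \gamma=\frac{\eta\sigma}{1+\eta\sigma}.$$
The following is Algorithm 2 of [1], run with $\hat L$ and written in terms of $\gamma$.

> **Algorithm 1 (`L-Katyusha`).** Start from $y^0=z^0=w^0=x^0$. For $k=0,1,\dots$:
>
> 1. $x^k=\theta_1z^k+\theta_2w^k+(1-\theta_1-\theta_2)y^k$
> 2. $g^k=\nabla f_i(x^k)-\nabla f_i(w^k)+\nabla f(w^k)$, with $i$ uniform in $\{1,\dots,n\}$
> 3. $z^{k+1}=z^k+\gamma(x^k-z^k)-\frac\gamma\mu g^k$
> 4. $y^{k+1}=x^k+\theta_1(z^{k+1}-z^k)$
> 5. $w^{k+1}=y^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise

Running $k$ iterations takes at least $(1+pn)k$ gradient evaluations in expectation. The *default tuning* of [1] is $\lambda=1$, $p=1/n$, $\theta_2=1/2$ and $\theta_1=\min\{\sqrt{2\sigma n/3},1/2\}$. The Lyapunov function of [1] is
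$$\Psi^k=\mathcal Z^k+\frac{F(y^k)}{\theta_1}+\frac{\theta_2(1+\theta_1)}{p\theta_1}F(w^k),\qquad \mathcal Z^k=\frac\mu{2\gamma}\|z^k-x^*\|^2 .$$

**Lower bound theory.** Define
$$S=p+\theta_2,\qquad \beta=\frac{\theta_2}S,\qquad m=p\beta,\qquad \alpha=\frac{p\theta_1}S,\qquad \rho=\min\{\alpha,\gamma\}.$$
Then $m\le\min\{p,\theta_2\}$ and
$$\rho^2\le\alpha\gamma=\frac{1-\gamma}{1+\theta_2}\cdot\frac m{\lambda\kappa}\le\frac m{\lambda\kappa}.\tag{2}$$

Consider scalar quadratics $f_i(x)=h_ix^2/2$ with average curvature $h$. Bias the index so that the sampled curvature has mean $(1+u)h$, and bias the coin to have probability $p(1+\tau)$. If the biases are deterministic and the draws remain independent, the *means* of the iterates follow steps 1, 3 and 4 with
$$g=h\big(x+u(x-w)\big),\qquad w^+=w+p(1+\tau)(y-w).\tag{3}$$
We call this deterministic system the *mean recursion*.

Three lemmas, proved in Appendix B, lead to the theorem. The first says that an error in the flattest direction decays at rate at most about $\rho$.

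**Lemma 3.1.** Let $h=\mu$, $u=\tau=0$ and $y^0,z^0,w^0\ge1$. Then the mean recursion satisfies $y^k,w^k\ge(1-\gamma)^k$. If $\theta_1\le S/2$, it also satisfies $y^k,w^k\ge\frac12(1-\rho)^k$.

The second says that a steeper direction can be destabilized through either the coin or the index.

**Lemma 3.2.** There is an absolute constant $\omega\in(0,1/8]$ with the following property. Suppose that $\alpha+\gamma+p^2\le\omega^3m$, that $y^0=z^0=w^0=1$, and that
$$h=\frac{\omega^2p^2\mu}{\alpha\gamma}.\tag{4}$$
Run the mean recursion with either

- (i) $u=0$ and a suitable deterministic sequence $\tau_k\in\{-8\omega,8\omega\}$, or
- (ii) $u=-2\beta$ and $\tau=0$.

In both cases, any $\lceil4/(\omega p)\rceil$ consecutive iterations include a $k$ with
$$|x^k-w^k|\ge\tfrac\omega4\exp(\omega^2mk/3).$$

The third converts a large mean under biased draws into a failure probability under the true ones.

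**Lemma 3.3.** Let $\mathbb Q$ have density $\Lambda$ with respect to $\mathbb P$, and let $s,v>0$. If $\mathbb E Y^2\le v^2$ and $|\mathbb E_{\mathbb Q}Y|\ge s+v$, then $\mathbb P(|Y|>s)\ge1/\mathbb E\Lambda^4$. Moreover, a density $1+\vartheta$ with $|\vartheta|\le1$ satisfies $\mathbb E(1+\vartheta)^4\le\exp(11\,\mathbb E\vartheta^2)$.

**Theorem 3.4.** There is an absolute constant $c>0$ for which the following holds. Let $0<\delta\le\varepsilon\le1/\kappa$. Fix any tuning, any $k$, and an output $\hat x\in\{y^k,w^k\}$. Suppose that $\hat x$ is an $(\varepsilon,\delta)$-solution for every starting point and every quadratic problem in dimension at most two satisfying Assumptions 1.1 and 1.2. Then
$$(1+pn)k\ \ge\ c\,\min\Big\{\sqrt{n\kappa}\log\tfrac1\delta,\ \ \kappa\log\tfrac1\varepsilon,\ \ n\sqrt\kappa\log\tfrac1\varepsilon\Big\}.$$

*Proof.* Clearly $k\ge1$. If $\varepsilon>1/256$, then $\kappa<256$ and the minimum is bounded by a constant. So assume $\varepsilon\le1/256$.

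*Step 1: slow tunings.* Take $f_i(x)=\mu x^2/2$ and $x^0=1$. All iterates stay in $[0,1]$, so $\mathbb E\hat x\le\sqrt\varepsilon+\delta\le\frac12\varepsilon^{1/4}$. We combine this with Lemma 3.1 and the inequality $1-s\ge e^{-2s}$ on $[0,\frac12]$.

If $\theta_1>S/2$, then $\gamma\le\theta_2\sigma/\theta_1<2/\kappa$. Hence $k\ge\frac\kappa{16}\log\frac1\varepsilon$, and we are done. Otherwise, since $\rho\le\frac12$ by (2),
$$\rho k\ge\tfrac18\log\tfrac1\varepsilon\ge\tfrac18\log\kappa\ge\tfrac16.\tag{5}$$

Let $K$ be a large absolute constant. If $\rho\le K/\kappa$ or $\rho\le Kp/\sqrt\kappa$, then (5) gives the second or the third term of the minimum. In the remaining case, (2) yields
$$\max\{\alpha,\gamma\}=\frac{\alpha\gamma}\rho\le\frac mK,\qquad p^2\le\frac m{\lambda K^2}.\tag{6}$$
Thus Lemma 3.2 applies. Also $p\le1-\gamma$, and each of $\theta_1,\theta_2,p,\gamma$ is at least $\rho\ge1/\kappa$.

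*Step 2: the instance.* Define $h$ by (4). Since $\alpha,\gamma\le\omega p$, we have $h\ge\mu$. By (2) and (6),
$$h/L\le4\lambda p^2/m\le1/8.\tag{7}$$
Let $G$ consist of the last $\lceil nh/L\rceil$ indices, and put $\pi_G=|G|/n\le\frac12$. Then $1,2\notin G$. Set $f_i(x)=\frac12x^\top A_ix$, where
$$A_i=\begin{pmatrix}\frac h2+\frac h{2\pi_G}\mathbf 1_{i\in G}&c_i\\ c_i&\mu\end{pmatrix},\qquad c_1=\frac\mu2,\quad c_2=-\frac\mu2,\quad c_i=0\ \ (i>2).$$
Each $A_i$ is positive definite with trace at most $L$, and their average is $\operatorname{diag}(h,\mu)$.

Start at $x^0=(1,0)$, and let $Y$ be the second coordinate of $\hat x$. The parameter bounds of Step 1 give $\theta_1\Psi^0\le2\kappa L$. Since $\mathbb E\Psi^k\le\Psi^0$ by Lemma A.1(c), we get $\mathbb EF(\hat x)\le2\kappa^2L$, and therefore
$$\mathbb EY^2\le4\kappa^3.\tag{8}$$
If $|Y|>\sqrt\kappa$, then $F(\hat x)>L/2>F(x^0)$. Hence $\mathbb P(|Y|>\sqrt\kappa)\le\delta$.

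*Step 3: amplifying an error and moving it to the flat direction.* We define a law $\mathbb Q$ under which all draws remain independent. Before an iteration $k_0$, chosen below, it uses one of two biases:

- (i) the coin at iteration $j$ has probability $p(1+\tau_j)$, with $\tau_j$ from Lemma 3.2;
- (ii) if $\beta\le\frac14$, the set $G$ has probability $(1-4\beta)\pi_G$, and the index is uniform within $G$ and within its complement.

At iteration $k_0$ the index is forced to be $1$. All other draws are unbiased.

Except at iteration $k_0$, indices $1$ and $2$ are equally likely, so the means of the two coordinates evolve separately. Up to $k_0$, the second coordinate has mean zero, and the first follows the corresponding case of Lemma 3.2.

Let $B$ be the mean of the first coordinate of $x^{k_0}-w^{k_0}$. The forced index makes the means of the second coordinates of $(z,y,w)$ equal to $-\frac{\gamma B}2(1,\theta_1,0)$. One iteration later, all three have the same sign and modulus at least $p\theta_1\gamma|B|/2$. If $k_0\le k-2$ is an iteration supplied by Lemma 3.2, then Lemma 3.1 gives
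$$|\mathbb E_{\mathbb Q}Y|\ge\frac\omega{16\kappa^3}\exp\Big(\frac{\omega^2mk_0}3-2\rho k\Big).$$

By (5), the right side is at least $3\kappa^{3/2}$ once $k_0\ge C_1\rho k/m$, where $C_1$ depends only on $\omega$. Since $1/p\le6\rho k/m$, Lemma 3.2 supplies such a $k_0$ with $k_0\le C_2\rho k/m$, where $C_2$ also depends only on $\omega$. By (5) and (6), $k_0\le C_2k/K$ and $k\ge K/6$. So $k_0\le k-2$ for large $K$.

Lemma 3.3 with $s=\sqrt\kappa$ and $v=2\kappa^{3/2}$, together with (8), now gives
$$\log\tfrac1\delta\le\log\mathbb E\Lambda^4,\qquad\Lambda=d\mathbb Q/d\mathbb P.$$

*Step 4: the price of the bias.* The density $\Lambda$ is a product of independent factors. The forced index contributes $3\log n$ to $\log\mathbb E\Lambda^4$, which is $O(\rho k)$ by (5).

In case (i), each biased draw has $\mathbb E\vartheta^2=\tau_j^2p/(1-p)=O(p)$. The total is $O(k_0p)=O(\rho k/\beta)$.

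In case (ii), each biased draw has $\mathbb E\vartheta^2\le32\beta^2\pi_G$. By (7), $\pi_G\le4\lambda p^2/m+1/n$. The total is $O\big(\rho k\lambda(1+\frac1{pn})\big)$. When $\beta>\frac14$, this bound already follows from case (i).

We bound the smaller of the two prices by their geometric mean and apply (2):
$$\log\frac1\delta= O\Big(\rho k\sqrt{\frac{\lambda(1+pn)}{mn}}\Big)= O\Big(k\sqrt{\frac{1+pn}{n\kappa}}\Big).$$
This gives the first term of the minimum. ∎

**The coin alone.** The instance above has unequal components. For the default tuning, heavy tails appear with no sampling noise at all.

**Theorem 3.5.** Let $t>0$ be below a sufficiently small absolute constant. Let $n\ge1/t$ and $\kappa\ge n/t^6$, and put $\nu=t^{-1}\sqrt{2/(3n\kappa)}$. There is $h\in[\mu,L]$ such that, for $f_1(x)=\dots=f_n(x)=hx^2/2$, $x^0\ne0$ and the default tuning,
$$\log\mathbb E\Big[\Big(\frac{\Psi^k}{\Psi^0}\Big)^q\Big]=\frac{q(q-3)}4\,\nu k+O\big(t(1+\nu k)\big)\qquad\text{for all }q\in[1,8],\ k\ge0.$$
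In particular, $\mathbb P(\Psi^k>\Psi^0)\ge e^{-10\nu k}$ whenever $\nu k\ge1$.

The proof is in Appendix B.5.

**Discussion.** Step 4 shows why tuning cannot help. Amplifying the error by a constant factor has log-probability about $-1/\beta$ through the coin. Through the index, it has log-probability about $-\lambda$ when $p\ge1/n$. To push both below $-q$, one needs $1/\beta$ and $\lambda$ of order $q$. By (2), each of these changes costs a factor $\sqrt q$ in speed, and together they cancel the gain.

For the default tuning with $n$ and $\kappa/n$ large, the slow cases of Step 1 do not occur. Then (1) is tight for every $\delta\le\varepsilon\le1/\kappa$. Since $g^k=\nabla f(x^k)$ in Theorem 3.5, a more accurate gradient estimator would not remove the heavy tails found there.

## 4 Katyusha With the Outer Loop

**The algorithm.** We keep steps 1–4 and replace the coin by the outer loop of [2]. For simplicity, we use loops of length $n$ and a plain average, where [2] uses length $2n$ and a weighted average.

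> **Algorithm 2 (`Katyusha` with parameter $q\ge1$).** Set $\hat L=240qL$, $\theta_2=\frac12$ and $\theta_1=\theta=\sqrt{2\sigma n/3}$. Run steps 1–4 of Algorithm 1. If $n$ divides $k+1$, set $w^{k+1}=\frac1n\sum_{i=k+1-n}^ky^i$. Otherwise, set $w^{k+1}=w^k$.

Each loop uses at most $3n$ gradient evaluations. Note that $\theta\le\frac12$, $\gamma=\theta/(2n+\theta)$ and $\theta\mathcal Z^k=(n+\frac\theta2)\mu\|z^k-x^*\|^2$.

**Convergence theory.** Put $\rho_q=\theta/(4n)$ and $a_j=\frac12(1-\rho_q)^{j-2n}$. With $j=k\bmod n$, define
$$\Phi^k=\theta\mathcal Z^k+F(y^k)+a_j\sum_{i=k-j}^{k-1}F(y^i)+a_{n+j}(n-j)F(w^k).$$
We may assume $\Phi^0>0$. We also use the discounted running maximum
$$M_0=\Phi^0,\qquad M_{k+1}=\max\{\Phi^{k+1},(1-\rho_q)M_k\},\qquad R_k=\sqrt{M_k/(n\mu)}.$$
Finally, let $\zeta^k=g^k-\nabla f(x^k)$ and
$$D_k=f(w^k)-f(x^k)-\langle\nabla f(x^k),w^k-x^k\rangle,\qquad U_k=\frac{\|\zeta^k\|^2}{4\hat L}-\theta\langle\zeta^k,z^k-x^*\rangle .$$

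The next three lemmas are proved in Appendix C. The first is a contraction along every trajectory, up to a term due to gradient noise.

**Lemma 4.1.** We have $\Phi^{k+1}\le(1-\rho_q)\Phi^k+U_k-D_k/2$.

The second keeps the iterate close to the reference point, which bounds that noise.

**Lemma 4.2.** We have $\|x^k-w^k\|\le30\,\theta R_k$.

The third shows that the term $-D_k/2$ absorbs the noise in exponential moments.

**Lemma 4.3.** With $s_k=q/((1-\rho_q)M_k)$, we have $\mathbb E_k\exp\big(s_k(U_k-D_k/2)\big)\le1$.

**Theorem 4.4.** Under Assumptions 1.1 and 1.2, for every $q\ge1$ and every multiple $k$ of $n$, Algorithm 2 satisfies
$$\big(\mathbb E\,F(w^k)^q\big)^{1/q}\le8\exp\Big(-\frac k{76\sqrt{qn\kappa}}\Big)F(x^0).$$
For $0<\delta\le\varepsilon\le\frac12$ and $q=\log\delta/\log\varepsilon$, it therefore finds an $(\varepsilon,\delta)$-solution with
$$O\Big(\sqrt{n\kappa\,\log\tfrac1\varepsilon\,\log\tfrac1\delta}\Big)$$
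gradient evaluations.

*Proof.* Let $\Gamma_k=\log M_k+\Phi^k/M_k$. The number $M_{k+1}$ minimizes $\log M+\Phi^{k+1}/M$ over $M\ge(1-\rho_q)M_k$. Comparing with the left endpoint and using Lemma 4.1, we get
$$\Gamma_{k+1}\le\Gamma_k+\log(1-\rho_q)+\frac{U_k-D_k/2}{(1-\rho_q)M_k}.$$
Lemma 4.3 then gives $\mathbb Ee^{q\Gamma_k}\le(1-\rho_q)^{qk}e^{q\Gamma_0}$. Since $e^{\Gamma_k}\ge e\,\Phi^k$, with equality at $k=0$,
$$\big(\mathbb E(\Phi^k)^q\big)^{1/q}\le(1-\rho_q)^k\Phi^0.$$
Strong convexity gives $\Phi^0\le4nF(x^0)$, and $\Phi^k\ge\frac n2F(w^k)$ when $n$ divides $k$. Also $\rho_q=1/\sqrt{5760\,qn\kappa}$. This proves the moment bound.

Now take the first multiple $k$ of $n$ with $k\ge76\sqrt{qn\kappa}\log(8/\varepsilon^2)$. Markov's inequality for the $q$-th moment bounds the failure probability by $\varepsilon^q=\delta$. ∎

**Discussion.** Theorems 3.4 and 4.4, together with (1), give the table in Section 2. For $\kappa=n^2$ and $\delta=\varepsilon^{\sqrt n}$, every tuning of `L-Katyusha` costs $\Omega(n^2\log\frac1\varepsilon)$, whereas Algorithm 2 costs $O(n^{7/4}\log\frac1\varepsilon)$. When $\delta$ is a fixed power of $\varepsilon$, the two bounds have the same order.

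The lower bound concerns the current iterates of Algorithm 1 with constant parameters and $\hat L\ge L$. It does not cover restarts or safeguards based on function values. We do not claim that Theorem 4.4 is optimal among all algorithms.

# Supplementary Material

## A Auxiliary Lemmas

We use the following results of [1]. Convexity of each $f_i$, which is part of Assumption 1.1, is used implicitly there. The quantities $\zeta^k$ and $D_k$ are as in Section 4.

**Lemma A.1.** For any tuning and any $y^k,z^k,w^k$, steps 1–4 satisfy (a) and (b). Algorithm 1 also satisfies (c).

(a) [1, Lemma 4.1] $\ \mathbb E_k\|\zeta^k\|^2\le2LD_k$.

(b) [1, sum of Lemmas 4.2 and 4.3] For every value of the index,
$$\mathcal Z^{k+1}-(1-\gamma)\mathcal Z^k+\frac{f(y^{k+1})-f(x^k)}{\theta_1}\le\langle g^k,x^*-z^k\rangle+\frac\mu2\|x^k-x^*\|^2+\frac{\theta_2\|\zeta^k\|^2}{2\hat L\theta_1}.$$

(c) [1, consequence of Lemma 4.5] $\ \mathbb E_k\Psi^{k+1}\le\Psi^k$.

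## B Proofs for Algorithm 1 (`L-Katyusha`)

### B.1 Proof of Lemma 3.1

For $h=\mu$, the mean recursion is
$$z^+=(1-\gamma)z,\qquad y^+=\theta_1z^++\theta_2w+(1-\theta_1-\theta_2)y,\qquad w^+=(1-p)w+py.$$
Its coefficients are nonnegative. It maps $(z,y,w)=(1,1,1)$ to a vector that is coordinatewise at least $(1-\gamma)(1,1,1)$. This proves the first claim.

Let $s=\theta_1/S\le\frac12$. From $(0,1-s,1)$, the recursion gives $w^+=1-ps=1-\alpha$ and
$$y^+=(1-s)(1-\theta_1)+\theta_2s\ge(1-s)(1-\theta_1+\theta_2s)=(1-s)(1-\alpha).$$
By monotonicity, $y^k,w^k\ge\frac12(1-\alpha)^k$. Together with the first claim, this proves the second. ∎

### B.2 Oscillator coordinates

Let $h$ be given by (4), for any $\omega>0$. Define
$$r=y-w,\qquad P=\omega(y-\beta r),\qquad V=\frac{\theta_1(z-y)}S,\qquad e=r-V,$$
and write $(P,V)=N(\cos\varphi,\sin\varphi)$. Put $\Delta=\theta_1(z^+-z)$ and
$$d=x-y=SV-\theta_2r=pr-Se.$$
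We have $y^+-y=d+\Delta$, $\ \theta_1(x-z)=\theta_1d-SV$ and $\theta_1\gamma h/\mu=\omega^2pS$. Substituting these into (3) and steps 3–4 gives the exact identities
$$\begin{aligned}
\Delta/S&=-\omega pP-\omega^2p\big[(\beta+u)r+(1+u)d\big]+\gamma(\theta_1d/S-V),\\
P^+&=P+\omega pV+\omega m\tau r+\omega p\,\Delta/S,\\
V^+&=V+\Delta/S-\theta_1(d+\Delta)/S,\\
r^+&=r-Se-p\tau r+\Delta .
\end{aligned}\tag{9}$$

### B.3 Proof of Lemma 3.2

The hidden constants below do not depend on $\omega$, which is taken sufficiently small. In case (i), choose $\tau=8\omega$ if $PV\ge0$ and $\tau=-8\omega$ otherwise. The mean recursion is deterministic, so this defines a deterministic sequence. Since $m\le p$, the hypothesis gives $p\le\omega^3$, and hence $|1-S|\le1-S/2$.

*The variable $r$ tracks $V$.* Suppose that $|e|\le(p/S)N$. Then $|r|\le2N$ and $|d|\le3pN$. From (9) we get $\Delta/S=O(\omega pN)$ and
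$$\begin{aligned}
P^+&=P+\omega pV+\omega m\tau r+O(\omega^3mN),\\
V^+&=V-\omega pP-\omega^2p(\beta+u)r+O(\omega^3mN).
\end{aligned}\tag{10}$$
It follows that $N^+\ge(1-S/4)N$. Also $e^+=(1-S)e+O(\omega pN)$, so for an absolute constant $C_0$,
$$|e^+|\le(1-S/2)|e|+C_0\omega pN.$$
Thus, if $4C_0\omega\le1$, the inequality $|e|\le4C_0\omega(p/S)N$ is preserved from one iteration to the next. It holds initially, where $e=0$ and $N=\omega$. Therefore (10) and $r=V+O(\omega N)$ hold at every iteration.

*Growth.* The coefficient $p(\beta+u)$ equals $m$ in case (i) and $-m$ in case (ii). The squared increments in (10) are $O(\omega^2p^2N^2)=O(\omega^3mN^2)$. In polar coordinates, (10) becomes
$$\varphi^+=\varphi-\omega p\,(1+O(\omega)),\qquad \log\frac{N^+}N=\omega^2m\big(\psi(\varphi)+O(\omega)\big).$$
Here $\psi=8|\sin\varphi\cos\varphi|-\sin^2\varphi$ in case (i), and $\psi=\sin^2\varphi$ in case (ii).

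Both functions are Lipschitz and periodic, with mean at least $\frac12$. Moreover,
$$\omega p\,\psi(\varphi)=\int_{\varphi^+}^{\varphi}\psi+O(\omega^2p).$$
Summing over iterations gives $\sum_{j<k}\psi(\varphi_j)\ge k(\frac12-O(\omega))-O(\frac1{\omega p})$. Hence
$$N_k\ge\tfrac\omega2\exp(\omega^2mk/3).$$

In any $\lceil4/(\omega p)\rceil$ consecutive iterations, the phase sweeps more than half a turn in small steps. At one of them $|\sin\varphi|\ge0.9$. There, $|x-w|=|r+d|\ge|V|-O(\omega N)\ge N/2$. ∎

### B.4 Proof of Lemma 3.3

By Hölder's inequality,
$$s+v\le|\mathbb E[\Lambda Y]|\le s+\mathbb E\big[\Lambda|Y|\mathbf 1_{|Y|>s}\big]\le s+v\,\big(\mathbb E\Lambda^4\cdot\mathbb P(|Y|>s)\big)^{1/4}.$$
This proves the first claim. For the second, use $\mathbb E\vartheta=0$ and $(1+\vartheta)^4\le1+4\vartheta+11\vartheta^2$. ∎

### B.5 Proof of Theorem 3.5

Set $\omega=\sqrt{\theta_1/t}$ and define $h$ by (4). Then
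$$p,\omega\le t,\qquad\theta_1=t\omega^2,\qquad\gamma\le\theta_1p/2,\qquad\alpha\le2\theta_1p,\qquad\nu=\omega^2p.$$
In particular $h\ge\mu$, and $h/L\le4\omega^2p/\beta\le1$ by (2).

Let $\xi\in\{0,1\}$ be the coin. Since the components are identical, the random iterates themselves satisfy (9) with $u=0$ and $\tau=(\xi-p)/p$. The last line of (9) becomes
$$r^+=(\tfrac12-\xi)r+SV+\Delta.$$
If $|r|\le2N$, then $\Delta=O(\omega pN)$ and the increment of $(P,V)$ is $O(\omega N)$. Hence $|r^+|\le1.6N\le2N^+$. By induction, $|r|\le2N$ always holds.

*Comparison with $\Psi$.* Direct substitution gives
$$\theta_1\Psi=\frac h{2\omega^2p}\Big[\frac{(SV+\theta_1y)^2}S+p(\omega y)^2+\frac{1+\theta_1}2(\omega w)^2\Big]=\frac h{4\omega^2p}\,(1+O(t))\,N^2,$$
because both $\omega y$ and $\omega w$ equal $P+O(\omega N)$. It therefore suffices to estimate $\mathbb EN_k^{2q}$.

*One step.* Let $\mathcal E=t\omega^2(p+|e|/N)$. We have $\beta=1+O(p)$ and $d=O(pN+|e|)$. From (9),
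$$\begin{aligned}
V^+-V&=-\omega pP-\nu V+O(\mathcal EN),&\quad \mathbb E_k(P^+-P)&=\omega pV+O(\mathcal EN),\\
\mathbb E_k(P^+-P)^2&=\nu V^2+O(\mathcal EN^2),&\quad \mathbb E_k|P^+-P|^3&=O(\mathcal EN^3).
\end{aligned}$$
The increment $V^+-V$ does not depend on the current coin, and its square is $O(\mathcal EN^2)$.

Let $J(P,V)$ be smooth away from the origin and homogeneous of degree $2q$, with derivatives up to order three that are $O(1)$ on the unit circle. Taylor's formula gives
$$\mathbb E_kJ^+-J=-\omega p\,\partial_\varphi J+\nu\big(\tfrac12V^2\partial_P^2J-V\partial_VJ\big)+O(\mathcal EN^{2q}).$$
For $J=N^{2q}$, the bracket equals $N^{2q}\psi_q(\varphi)$, where
$$\psi_q=-q\sin^2\varphi+2q(q-1)\sin^2\varphi\cos^2\varphi.$$
The mean of $\psi_q$ is $\bar\psi_q=q(q-3)/4$.

*Averaging.* Let $\chi$ be the periodic function with $\chi'=\psi_q-\bar\psi_q$ and $\chi(0)=0$. Take $J=N^{2q}(1+\omega\chi(\varphi))$ and $H=N^{2q-1}|e|$. Then
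$$\mathbb E_kJ^+-J=\bar\psi_q\nu N^{2q}+O\big(t\nu N^{2q}+t\omega^2H\big).$$
From (9), $\mathbb E_k|e^+|\le(\frac12+O(t))|e|+O(pN)$. Consequently,
$$\mathbb E_kH^+\le\tfrac23H+O(pN^{2q}).$$
For a large absolute constant $C$, put $J_\pm=J\pm Ct\omega^2H=(1+O(t))N^{2q}$. The two previous estimates give
$$\mathbb E_kJ_+^+\le\big(1+(\bar\psi_q+O(t))\nu\big)J_+,\qquad \mathbb E_kJ_-^+\ge\big(1+(\bar\psi_q-O(t))\nu\big)J_-.$$
Iterating and using $\nu\le t$ proves the moment formula.

*The tail.* Let $X=(\Psi^k/\Psi^0)^4$ and $\nu k\ge1$. The cases $q=4$ and $q=8$ give $\mathbb EX=e^{(1+O(t))\nu k}\ge2$ and $\mathbb EX^2=e^{(10+O(t))\nu k}$. By the Paley–Zygmund inequality,
$$\mathbb P(X>1)\ge\tfrac14e^{-(8+O(t))\nu k}\ge e^{-10\nu k}.\qquad∎$$

## C Proofs for Algorithm 2 (`Katyusha`)

### C.1 Proof of Lemma 4.1

We drop the index $k$. Step 1 gives $\theta(x-z)=\frac12(w-x)+(\frac12-\theta)(y-x)$. By convexity and the definition of $D$,
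$$\theta\langle\nabla f(x),x-z\rangle\le\tfrac12\big(f(w)-f(x)-D\big)+(\tfrac12-\theta)\big(f(y)-f(x)\big).$$
Strong convexity gives $\langle\nabla f(x),x^*-x\rangle+\frac\mu2\|x-x^*\|^2\le-F(x)$. Insert both bounds into Lemma A.1(b), multiplied by $\theta$:
$$\theta\mathcal Z^++F(y^+)\le(1-\gamma)\theta\mathcal Z+(\tfrac12-\theta)F(y)+\tfrac12F(w)+U-\tfrac D2.$$

Now use $a_{j+1}=(1-\rho_q)a_j$. When $j=n-1$, also use Jensen's inequality for the new reference point. This yields
$$\Phi^+-(1-\rho_q)\Phi\le(\rho_q-\gamma)\theta\mathcal Z+\big(a_{j+1}+\rho_q-\tfrac12-\theta\big)F(y)+\big(\tfrac12-a_{n+j+1}\big)F(w)+U-\tfrac D2.$$
Bernoulli's inequality gives $\frac12\le a_i\le\frac{1+\theta}2$ for $0\le i\le2n$. Also $\rho_q\le\min\{\gamma,\theta/2\}$. So the first three terms are nonpositive. ∎

### C.2 Proof of Lemma 4.2

For $k-n\le i\le k$, we have $R_i\le(1-\rho_q)^{-n/2}R_k\le1.1R_k$. Since $\Phi^i\le M_i$, we also have $\|z^i-x^*\|\le R_i$.

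Consider a loop that starts at iteration $l$, and put $w=w^l$. Since $\Phi^l\ge\frac n2F(w)$, strong convexity gives $\|w-x^*\|\le2R_l$. Hence
$$\|z^i-w\|\le3.3R_k\qquad\text{for }l\le i\le k\le l+n.$$
Inside the loop, $y^{i+1}-w=\theta(z^{i+1}-w)+(\frac12-\theta)(y^i-w)$. For the same range of indices, this gives
$$\|y^i-w\|\le2^{-(i-l)}\|y^l-w\|+6.6\,\theta R_k.\tag{11}$$

We claim that $\|y^l-w^l\|\le35\theta R_l$ at the start of every loop. This holds for $l=0$. If it holds for $l$, apply (11) to $y^{l+n}$ and to each term of the average $w^{l+n}$. Since $n\ge4$,
$$\|y^{l+n}-w^{l+n}\|\le\big(38.5\,(2^{-n}+2/n)+13.2\big)\theta R_{l+n}\le35\theta R_{l+n}.$$
This proves the claim.

For $l\le k<l+n$, we have $x^k-w=\theta(z^k-w)+(\frac12-\theta)(y^k-w)$. By (11) and the claim, its norm is at most $\big(3.3+\frac12(38.5+6.6)\big)\theta R_k\le30\theta R_k$. ∎

### C.3 Proof of Lemma 4.3

By smoothness and Lemma 4.2, $\|\zeta^k\|\le2L\|x^k-w^k\|\le60L\theta R_k$. Since $\|z^k-x^*\|\le R_k$ and $\hat L\ge15L$, it follows that
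$$|U_k|\le2\theta R_k\|\zeta^k\|.$$
Moreover, $\theta^2R_k^2\le M_k/\hat L$ and $s_k\le2q/M_k$. Hence $|s_kU_k|\le240qL/\hat L=1$.

We now use $e^v\le1+v+v^2$ for $|v|\le1$, together with $\mathbb E_k\zeta^k=0$ and Lemma A.1(a):
$$\mathbb E_ke^{s_kU_k}\le1+s_k\frac{LD_k}{2\hat L}+8s_k^2\theta^2R_k^2LD_k\le1+s_kD_k\Big(\frac L{2\hat L}+\frac{16qL}{\hat L}\Big)\le e^{s_kD_k/2}.\qquad∎$$
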